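# Permanent winners in a crowded market with a reduced strategy space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can one strategy in the minority model be right at every turn, although every agent who holds it is playing it? In the full strategy space it cannot, with probability tending to one as the number of agents $N$ grows at fixed memory $m$. We prove that it can in the reduced strategy space on which crowd–anticrowd theory is built. For $m=2$, two strategies per agent, zero initial scores, initial history 00 and ties settled in binary order, the strategy [1100] wins for ever with limiting probability $0.2699\ldots$. For any number $s\ge2$ of strategies per agent and large enough $m$, suitable initial scores give a permanent winner with probability tending to one. The volatility is then of order $N$, uniformly in $m$. If scores cover a fixed and not too short horizon $\tau$, and $3\tau\le m\le cN$, then with high probability exponentially long winning streaks fill almost all of the time, from any start. The bar-attendance model with copy and mirror predictors also has permanent winners, for suitable initial data and a cut-off near $N/2$.

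## 1. Introduction

Models of competing adaptive agents offer a simple reason why markets should be hard to predict. A rule that works attracts a crowd, and the crowd makes it fail. Johnson, Hart and Hui [1] turned this idea into a theory of volatility for the minority model [2] and the bar-attendance model [3]. For the former they use a reduced strategy space, in which any two strategies are opposite or uncorrelated. They pair each crowd with its anticrowd and neglect correlations between different pairs. They also take it as a basic feature of both models that no strategy stays best.

Here we ask whether the crowd that a winning strategy attracts really is enough to stop it. In the reduced space the answer is no. The uncorrelated crowds can outvote it at every turn, and the market then runs as a linear feedback shift register.

We prove this in three settings: zero initial scores with a fixed tie rule (Theorem 1), any tie rule with prepared initial scores (Theorem 2), and an arbitrary start with a finite score horizon (Theorem 3). Theorem 4 carries the second result over to the bar. We make no claim about the reduced game with cumulative scores, a zero start and coin-toss ties all together.

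## 2. Minority Model

An odd number $N$ of agents choose repeatedly between rooms 0 and 1. The outcome $w_t\in\mathbb F_2$ of turn $t$ is the less crowded room, and the history is $\mu_t=(w_{t-m},\dots,w_{t-1})$. A strategy $f$ maps histories to rooms. The *full space* contains all such maps. The *reduced space* [2,7] contains the $a=2^{m+1}$ affine maps
$$f(\mu_t)=c_0+c_1w_{t-1}+\dots+c_mw_{t-m}\pmod 2 .$$
For $m=2$ these are the eight strategies listed in Ref. [1].

Each agent draws $s\ge2$ strategies independently and uniformly from the space. We call the result the *allocation*. Put $\epsilon_t(f)=1$ if $f(\mu_t)=w_t$, and $\epsilon_t(f)=-1$ otherwise. Scores obey
$$U_{t+1}(f)=\rho\,U_t(f)+\epsilon_t(f),\qquad 0<\rho\le1,$$
and each agent plays a strategy of highest score among those held. Unless stated otherwise $\rho=1$, which is equivalent to the virtual points of Ref. [1]. The volatility $\sigma$ is the long-time root mean square of $x(t)-N/2$, where $x(t)$ is the attendance in room 0.

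Our method is to propose an outcome sequence and check that the agents reproduce it. For a proposed sequence, let $B_t$ be the number of agents who would be right at turn $t$ minus the number who would be wrong. The game delivers the proposed outcome exactly when $B_t<0$, and $|x(t)-N/2|=|B_t|/2$.

Since the sequence is fixed in advance, $B_t$ is a sum of $N$ independent, identically distributed signs. Call their mean $b_t$. If the strategies are ranked $f_1,\dots,f_a$, then
$$b_t=\frac1N\sum_{r=1}^a y_r\,\epsilon_t(f_r),\qquad y_r=N\Big(\big[1-\tfrac{r-1}{a}\big]^s-\big[1-\tfrac ra\big]^s\Big),\tag{1}$$
where the $y_r$ are the crowd sizes of Ref. [1]. Hoeffding's inequality gives
$$\Pr(|B_t-b_tN|\ge\delta N)\le 2e^{-\delta^2N/2}.\tag{2}$$

On the strength of simulations, the two spaces are commonly treated as interchangeable [1,2,5,8]. The closest exception we know is due to Chau, Chan and Chow [7]. In a variant with inertial agents who reset their scores, they found shift-register episodes peculiar to the reduced space. Those episodes are temporary, are driven by one switching agent, and have nearly minimal volatility. The same authors describe the standard game as insensitive to the choice of space.

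In the full space, the outcomes that follow a given history tend to alternate [4]. Acosta *et al.* [6] proved this for a population containing every pair of strategies. For comparison we record a simple extension.

**Proposition.** *In the full space, fix $m$, $s$, $\rho$, the initial scores and any tie rule. With probability tending to one as $N\to\infty$, no strategy is right at every turn from some time on.*

*Proof.* Let $q_t(\mu)$ be the number of 1s minus the number of 0s that have followed $\mu$, discounted by $\rho$. Let $K=\max|U_0|$. Then
$$U_t(f)=\rho^tU_0(f)+\sum_\nu q_t(\nu)\,(2f(\nu)-1).$$
Suppose that $q_t(\mu_t)>K\rho^t$. Group the $s$-tuples of strategies by their values away from $\mu_t$. In each group, fix a position that maximizes the sum over $\nu\ne\mu_t$. If the strategy in that position chooses 1, it beats every strategy in the tuple that chooses 0. So at least half of each group chooses 1. In groups whose $s$ strategies agree away from $\mu_t$, the fraction is $1-2^{-s}$.

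The overall fraction therefore exceeds $1/2$ by an amount bounded below in terms of $m$ and $s$. When the allocation is close enough to uniform, the outcome is 0 at all such turns. The case $q_t(\mu_t)<-K\rho^t$ is symmetric.

A permanent winner would make the histories eventually periodic. Then $q_t(\mu_t)$ would stay bounded away from zero and point to the winner's choice, which is a contradiction. ∎

## 3. Effects of the Uncorrelated Crowds

We begin with the idea, and then give the proofs. Suppose one strategy of the reduced space is always right and the history runs through nearly all of its values. The winner attracts at most $Ns/a$ agents. Every strategy uncorrelated with it is right about half of the time in each period, so one that is ahead of its average must later fall back. An agent holding several such strategies keeps switching to the current leader, and pays at each change of lead. This is the familiar regret of "follow the leader" [9], and agents in the minority model are known to underperform their own strategies [10].

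What matters here is the size of the loss. Scores wander over a range of about $\sqrt a$, so the excess of wrong agents is about $N/\sqrt a$. This outweighs the winner's crowd on average. To make it do so at every turn, we use sequences for which a shift in time merely permutes the strategies.

The effect already appears in the example of Ref. [1]. As there, $[ijkl]$ lists the choices after the histories 00, 01, 10, 11.

**Theorem 1.** *In the reduced space, let $m=s=2$, with zero initial scores and initial history 00. Settle ties in favour of the strategy that is smaller as a binary number. As $N\to\infty$, the probability that $[1100]$ is right at every turn tends to*
$$\frac14+\frac{\arcsin(1/8)}{2\pi}=0.2699\ldots$$

*Proof.* The event is that the outcomes are $1100\,1100\ldots$. Number the strategies in binary order. Their signs $\epsilon_t$ over one period are as follows.

| | strategy | signs | | strategy | signs |
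|---|---|---|---|---|---|
| 1 | [0000] | − − + + | 5 | [1001] | + − − + |
| 2 | [0011] | − − − − | 6 | [1010] | + − + − |
| 3 | [0101] | − + − + | 7 | [1100] | + + + + |
| 4 | [0110] | − + + − | 8 | [1111] | + + − − |

The weights $64y_r/N$ are $15,13,\dots,1$, so Eq. (1) gives the next table.

| $t$ | ranking | signs in rank order | $64b_t$ |
|---|---|---|---|
| 0 | 12345678 | − − − − + + + + | −32 |
| 1 | 56781234 | − − + + − − + + | −16 |
| 2 | 78345612 | + − − + − + + − | 0 |
| 3 | 74681352 | + − − − + + + − | −4 |
| 4 | 71345682 | + − − − + + + − | −4 |
| 5 | 75681342 | + − − + − + + − | 0 |

The last four rows then repeat, so $B_{t+4}=B_t$ for $t\ge2$. By Eq. (2), the required probability is $\Pr(B_2<0,\,B_5<0)+o(1)$.

An agent is wrong at both turn 2 and turn 5 exactly when the pair held is 22 or 55, or is one of 13, 15, 25, 35, 36, 56, 58, 68 in either order. These are 18 of the 64 pairs. The agent's two signs therefore have correlation $4\cdot\frac{18}{64}-1=\frac18$. The central limit theorem and the Gaussian orthant formula give the result. ∎

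Half of the turns in this example are decided by fluctuations. We next obtain a margin of order $N$ at every turn, with no dependence on the tie rule.

A *maximal-length sequence* of order $k$ is a nonzero solution of a linear recurrence over $\mathbb F_2$ whose polynomial is primitive of degree $k$. Such sequences exist for every $k$ and have the following standard properties [11]. The period is $\ell=2^k-1$, a period contains $2^{k-1}$ ones, and the $\ell$ shifts together with zero form the $k$-dimensional solution space.

**Theorem 2.** *Let $w$ be a maximal-length sequence of order $k$. Assume either*

*(i) $w$ repeats the block $111101011001000$, so that $k=4$, and $2\le s\le7$; or*

*(ii) $2^{k/2}\ge2^{12}ks$.*

*There is a constant $b<0$, depending only on $w$ and $s$, with the following property. Take the reduced space with any $m\ge k$, any tie rule, and $0<\delta<|b|$. Outside a set of allocations of probability at most $2\ell e^{-\delta^2N/2}$:*

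*(a) For $\rho=1$, a suitable initial history and initial scores, independent of $N$ and of the allocation, produce $w$ for ever.*

*(b) For each $\rho<1$ close enough to 1 there is $T=T(w,m,\rho)$ such that, in a game begun with zero scores, once $T$ consecutive outcomes have followed $w$, all later ones do. The $T$ outcomes may be spontaneous or imposed.*

*In both cases the top-ranked strategy is then always right, and $|x(t)-N/2|$ stays within $\delta N/2$ of $|b|N/2$.*

For $s=2$ in case (i) we find $b=-7/512$. Thus $\sigma\approx7N/1024$ in this state, however large $m$ is. The crowd–anticrowd estimate [1] gives $\sigma\approx\sqrt N/2$ at large $m$.

*Proof.* **The ranking.** Put $e_t=1$ if $w_t=1$, and $e_t=-1$ otherwise. The sequence $w_t+\sum_{i\ge1}c_iw_{t-i}$ is zero or a shift of $w$. All $2^k$ possibilities arise equally often, because $k$ consecutive shifts span the solution space. Hence the strategies fall into $n=2^{k+1}$ equally large *types*, according to whether $\epsilon_t(f)$ is $+1$, $-1$, $e_{t+j}$ or $-e_{t+j}$, with $j$ taken modulo $\ell$. Strategies of one type act alike along $w$, so Eq. (1) applies to types with $n$ in place of $a$.

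Define
$$S_i=\sum_{u=0}^{i-1}\Big(e_u-\frac1\ell\Big).$$
This has period $\ell$. Its $\ell$ values are distinct, since $S_i\equiv-i/\ell\pmod 1$. Choose $K>\max|S_i|$. Give the types $\pm1$ the initial scores $\pm2K$, and the types $\pm e_{t+j}$ the initial scores $\pm(K+S_j)$. At turn $t$ the scores are
$$\pm(2K+t)\qquad\text{and}\qquad\pm\big(K+t/\ell+S_{t+j}\big).\tag{3}$$

The always-right type comes first. Next comes an *upper block* of $\ell$ types, ordered by $S_{t+j}$ and with current signs $e_{t+j}$. The opposite types follow in reverse order. As $t$ varies the types change places, but the list of signs in rank order stays the same. Therefore $b_t=b$ is constant.

Moreover $B_t$ has period $\ell$. Applying Eq. (2) at $\ell$ turns proves (a), once we know that $b<0$.

For (b), scores are bounded by $1/(1-\rho)$, and the effect of early outcomes decays geometrically. Along $w$, the score of type $e_{t+j}$ therefore approaches
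$$\sum_{u\ge1}\rho^{u-1}e_{i-u}=\frac1{\ell(1-\rho)}+S_i-(1-\rho)\sum_{u\ge1}\rho^{u-1}S_{i-u},\qquad i=t+j .$$
As $\rho\to1$, the subtracted term tends to the mean of $S$ for every $i$. The always-right type approaches the score $1/(1-\rho)$. So for $\rho$ near 1 and $T$ large, the types are ranked as in Eq. (3), and (b) follows in the same way.

**The sign of $b$ in case (i).** The values of $\frac{15}2S_i$ are
$$0,7,14,21,28,20,27,19,26,33,25,17,24,16,8.$$
Let $Z_r$ be the sum of the signs of the top $r$ types. Sorting gives
$$Z_1,\dots,Z_{16}=1,0,-1,-2,-1,-2,-3,-2,-1,0,1,0,1,0,1,2,$$
and $Z_{32-r}=Z_r$. Summing Eq. (1) by parts,
$$32^s\,b=\sum_{v=-15}^{15}Z_{16-v}\big[(17+v)^s-2(16+v)^s+(15+v)^s\big].$$
The bracket is a polynomial in $v$ of degree $s-2$ with positive coefficients. The odd moments of $Z_{16-v}$ vanish. Those of order 0, 2 and 4 are $-14$, $-1876$ and $-167236$. Hence $b<0$ for $2\le s\le7$, and $b=-14/1024$ for $s=2$.

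**The sign of $b$ in case (ii).** Let $U_t^*$ be the highest score held by a random agent. Let $R\ge0$ be the amount by which the strategy played at turn $t$ trails $U^*_{t+1}$ afterwards. Then
$$b=E(U^*_{t+1}-U^*_t)-ER.$$
By Eq. (3), the score at rank one rises by 1 per turn, and the score at any other rank rises by at most $1/\ell$. Hence
$$b\le s/n+1/\ell-ER\le 2s\,2^{-k}-ER.\tag{4}$$

Measure scores from $K+t/\ell$. During one turn the types of the upper block then make the $\ell$ steps $S_i\to S_{i+1}$. These form a closed path, so almost every level $h$ is crossed equally often upwards and downwards. Select the $\nu=\lfloor n/4s\rfloor$ steps with the highest lower endpoints, and let $d(h)$ be the number of them that cross $h$.

Suppose $d(h)\ge1$. Then every step lying wholly above $h$ has been selected. Among all the steps, mark $\lceil d(h)/2\rceil$ upward and $\lceil d(h)/2\rceil$ downward crossings of $h$. Let $E_h$ be the event that:

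- one of the agent's draws is a marked upward step and one is a marked downward step;
- the other $s-2$ draws avoid the marked steps, the steps wholly above $h$, and the always-right type.

At most $\nu+2$ types have to be avoided. Since $n\ge16s$,
$$\Pr(E_h)\ge s(s-1)\Big(\frac{d(h)}{2n}\Big)^2\Big(1-\frac{s(\nu+2)}n\Big)\ge\frac{s^2d(h)^2}{16n^2}.$$
On $E_h$ the strategy played ends below $h$, while another ends above $h$. Thus $R\ge\int\mathbf 1_{E_h}\,dh$.

Also $\int d(h)\,dh\ge\nu(1-1/\ell)\ge n/8s$. With $\Lambda=\max S-\min S$, the Cauchy–Schwarz inequality gives
$$ER\ge\frac1{1024\,\Lambda}.$$

We bound $\Lambda$ by the usual Pólya–Vinogradov argument. The autocorrelation of $e$ over a period is $-1$ at every nonzero lag. So its Fourier coefficients at nonzero frequencies have modulus $2^{k/2}$, and
$$\Lambda\le\frac{2^{k/2}}\ell\sum_{r=1}^{\ell-1}\frac1{\sin(\pi r/\ell)}\le k\,2^{k/2}.$$
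Equation (4) and assumption (ii) now give
$$b\le-\frac1{2048\,k\,2^{k/2}}.\tag{5}$$
∎

## 4. Spontaneous Locking

We now show that the market can find such states unaided. We use the time-horizon model of Hart, Jefferies and Johnson [8], in which
$$U_t(f)=\epsilon_{t-1}(f)+\dots+\epsilon_{t-\tau}(f)$$
and each agent breaks ties uniformly at random. Given the allocation, the last $m+\tau$ outcomes form the state of a Markov chain.

Ref. [8] reports locking at the special horizons $\tau=\lambda2^{m+1}-1$, onto cycles in which every strategy is right half of the time. The locking below is different. It needs no resonance between $\tau$ and $m$, and it has a winner. A *streak* is an interval of turns throughout which one strategy is right.

**Theorem 3.** *Take the reduced space. Suppose that $s=2$ and $\tau\ge3$, or that $s\ge2$ and $2^{\tau+1}>s\tau(\tau+1)$. There is $c=c(s,\tau)>0$ such that, for $3\tau\le m\le cN$, the following hold outside a set of allocations of probability at most $e^{-cN}$.*

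*(a) From every initial state, almost surely, streaks of length at least $e^{cN}$ cover all turns except a set of upper density at most $e^{-cN}$.*

*(b) If $s=2$ and $\tau=3$, then from every initial state the outcomes almost surely end in $0011\,0011\ldots$.*

*In case (b), $\sigma/N\to1/32$ in probability, uniformly over this range of $m$.*

*Proof.* We construct a trap, find a route into it, and show that entering is much more likely than leaving. Constants depend only on $s$ and $\tau$. Taking $c$ small forces $N$ to be large. It also lets us apply any bound that is exponentially small in $N$ to all $2^{m+\tau}$ states at once.

**Relations.** Strategies are the linear forms in $u_t=(1,\mu_t)\in\mathbb F_2^{m+1}$. For a polynomial $g=\sum_{i\le\tau}g_iX^i$ over $\mathbb F_2$, write $(gw)_j=\sum_ig_iw_{j-i}$. Call $g\neq0$ a *relation* at turn $t$ if $\sum_ig_iu_{t-i}=0$. Equivalently, $g(1)=0$ and $(gw)_j=0$ for $t-m\le j<t$.

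The predictions of a random strategy at turns $t-\tau,\dots,t$ are uniform subject to the relations. Call turn $t$ *free* if no relation has $g_0=1$. The prediction at $t$ is then independent of the score, so $b_t=0$.

We use an observation from Massey's shift-register synthesis [12]. Suppose that $g_0=g'_0=1$, and that $gw$ and $g'w$ both vanish at $t-\tau,\dots,t-1$. Then
$$(gw)_t=(gg'w)_t=(g'w)_t,$$
so all such polynomials predict the same value of $w_t$. Call $w_t$ a *break* if it takes the other value, or if there is no such polynomial. After a break, turns $t+1,\dots,t+m-\tau$ are free. Indeed, a relation with $g_0=1$ at one of those turns would have predicted $w_t$ correctly.

**The trap.** Among $s$ independent uniform vectors in $\{\pm1\}^\tau$, take one with the largest sum, breaking ties at random. Let $\gamma_r$ be the expected product of $r$ of its coordinates. We claim that $\gamma_r<0$ for some odd $r$.

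For $s=2$, with independent uniform signs $\xi_i$,
$$\gamma_3=E\big[\xi_1\xi_2\xi_3\operatorname{sgn}(\xi_1+\dots+\xi_{2\tau})\big]=E\big[\xi_2\xi_3;\ \xi_2+\dots+\xi_{2\tau}=1\big]=-\frac{4^{-\tau}}{2\tau-1}\binom{2\tau}\tau .\tag{6}$$

For general $s$, let $\psi_j$ be the density of the chosen vector, relative to the uniform law, at a point with $j$ minus signs. Expanding the density in products of coordinates gives
$$\psi_0-\psi_\tau=2\sum_{r\ \rm odd}\binom\tau r\gamma_r,\qquad \psi_1-\psi_{\tau-1}=2\sum_{r\ \rm odd}\binom\tau r\gamma_r\Big(1-\frac{2r}\tau\Big).$$
If the claim failed, then $\psi_0\le s$ would give $\psi_1-\psi_{\tau-1}\le s(1-2/\tau)$. But with $\theta=(\tau+1)2^{-\tau}$ we have $\psi_1\ge s(1-\theta)^{s-1}$ and $\psi_{\tau-1}\le s\theta$. So $\psi_1-\psi_{\tau-1}\ge s(1-s\theta)$, which contradicts the hypothesis $s\theta<2/\tau$.

Fix such an $r$. Choose a polynomial $p$ of degree $\tau$ with $p_0=1$ and exactly $r+1$ terms. Call a state *held* if $p$ is its only relation. In a held state, propose the outcome that makes $(pw)_t=0$. The previous $\tau$ signs of a random strategy are independent, and $\epsilon_t$ is the product of $r$ of them. Hence $b_t=\gamma_r<0$. Put $\kappa=\gamma_r^2/4$. By Eq. (2) and Markov's inequality, we may assume that the allocation continues the recurrence in every held state with probability at least $1-e^{-\kappa N}$.

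Let $z$ be a periodic solution of $pz=0$ containing the block $0^{\tau-1}1$. Suppose that $g\ne0$ has degree at most $\tau$ and that $gz$ vanishes at $\tau$ consecutive times. Then $gz=0$, because $gz$ also solves the recurrence. No nonzero polynomial of degree below $\tau$ annihilates a sequence containing that block, so $g=p$. In particular, every block of $m+\tau$ terms of $z$ is a held state. These states form the *trap*.

**A route into the trap.** At a free turn $t$, propose a break, followed by $w_j=z_j$ for $t<j\le t+m+\tau$. This route ends in the trap. Its turns up to $t+m-\tau$ are free. At its later turns the last $2\tau$ outcomes come from $z$, since $m\ge3\tau$, so the only possible relation is $p$. Thus every turn of the route is free or held.

**The probability of the route.** At a free turn, a random agent has a fixed positive chance of holding $s$ strategies with equal scores and non-unanimous predictions. So we may assume that in every free state, given the allocation, $B_j$ has variance at least $\alpha N$ for a constant $\alpha>0$. Write $N\beta_j$ for its mean given the allocation. There are constants $\beta_*,C>0$ such that
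$$\Pr(B_j<0\mid\text{allocation})\ge e^{-C(1+N\beta_j^2)}\qquad\text{if }|\beta_j|\le\beta_* .\tag{7}$$
To see this, split the agents into $J=1+\lfloor2N\beta_j^2/\alpha\rfloor$ groups, each of variance at least $\alpha N/2J$. This variance is large when $\beta_*$ is small and $N$ is large. By the Berry–Esseen theorem, each group falls more than one standard deviation below its mean with probability at least $1/10$. If all of them do, then $B_j<0$.

We next bound $\sum\beta_j^2$ over the free turns of the route. Call turn $j$ *fresh* if $u_j$ lies outside the span of $u_{t-\tau},\dots,u_{j-1}$. Let $j_0$ be the last time with $(pw)_{j_0}=1$ in the proposed sequence. Because of the break it exists, and $|j_0-t|\le\tau$.

For $1\le i\le m-\tau$, the quantity $(pw)_{j-i}$ is a fixed linear function of $u_j$. It equals 1 at $j=j_0+i$ and 0 afterwards. Hence $u_{j_0+1},\dots,u_{j_0+m-\tau}$ are linearly independent. It follows that at least $m-2\tau$ turns of the route are fresh, and at most $3\tau+1$ are not.

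At a fresh turn, condition on the predictions of all drawn strategies at turns $t-\tau,\dots,j-1$. Then $N\beta_j$ is a sum of $N$ independent symmetric variables in $[-1,1]$. So $e^{N\beta_j^2/4}$ has conditional mean at most $\sqrt2$. For any fixed $\eta>0$ we obtain
$$\Pr\Big(\sum_{\rm fresh}\beta_j^2>\eta/2\Big)\le2^{(m+\tau+1)/2}e^{-\eta N/8}.$$
Hoeffding's inequality handles the at most $3\tau+1$ other free turns one at a time. We may therefore assume that $\sum_{\rm free}\beta_j^2\le\eta$ on the route from every free state. Choose $\eta$ small, and then $c$. By Eq. (7), each route is followed with probability at least $e^{-\kappa N/2}$.

**Part (a).** Begin an *attempt*, lasting $m+\tau+1$ turns, at each free turn that is not already part of an attempt. Whatever the past, with probability at least $\frac12e^{-\kappa N/2}$ an attempt is followed by at least $\frac13e^{\kappa N}$ turns in the trap. So, almost surely, the free turns have upper density at most $6(m+\tau+1)e^{-\kappa N/2}$.

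During a run of non-free turns, $u_t$ stays in the span of the $\tau$ vectors preceding the run. This is a proper subspace, so a nontrivial equation $c_0+\sum_ic_iw_{t-i}=0$ holds throughout the run. Solving it for its most recent outcome gives a strategy that is right throughout the run, except possibly for the last $m$ turns.

Apart from an initial segment, each free turn thus accounts for at most $1+m+e^{cN}$ turns outside streaks of length $e^{cN}$. This proves (a) for small $c$.

**Part (b).** Here $p=1+X+X^2+X^3$ and $z=0011\,0011\ldots$. In the trap, $\epsilon_t=\epsilon_{t-1}\epsilon_{t-2}\epsilon_{t-3}$ is determined by the score, so ties have no effect. The probability of leaving is then 0 or 1, and hence it is 0. So there are almost surely only finitely many free turns.

After the last free turn no break occurs, and some relation with $g_0=1$ persists for ever. It is $p$, or it is $1+X^d$ with $d\le3$. For sequences of least period 1, 2 and 3, Eq. (1) gives $b_t=\frac12$, $\frac14$ and $\frac5{16}$ respectively. By Eq. (2) we may assume that each such state is left with probability at least $1/2$, so these sequences cannot persist. The remaining solutions of $pw=0$ are the shifts of $z$.

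Finally, Eq. (6) gives $\gamma_3=-1/16$. Applying Eq. (2) to the four trap states gives $\sigma/N\to1/32$. ∎

The full space behaves differently under the same rules. There $b_t=0$ unless $\mu_t=\mu_{t-d}$ for some $d\le\tau$. In that case all occurrences of $\mu_t$ within the horizon were followed by the same outcome. The comparison used for the Proposition then forces a break, except with probability exponentially small in $N$, and the next $m-\tau$ turns have no such repeat. In the other states, Hoeffding's inequality and a union bound give $\beta_j^2=O(m/N)$. For $1\ll m\ll N$ it follows that, with high probability,
$$\sigma^2=O(N^2/m+Nm).$$
So for $s=2$ and $\tau=3$ the volatility is $o(N)$ in the full space and about $N/32$ in the reduced space.

## 5. Bar-Attendance Model

In Arthur's model [3], an agent attends the bar when the agent's best predictor forecasts an attendance below the cut-off $L$. Ref. [1] includes predictors that copy an earlier week and predictors that mirror one about $L$. It leaves the role of anticrowds open. These two classes are exact opposites, and along a maximal-length sequence they nearly reproduce the reduced space.

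Take the pool of $V=2M$ forecasts $x(t-d)$ and $2L-x(t-d)$, for $1\le d\le M$. Let $L$ be a half-integer. Each agent holds $s$ distinct predictors chosen at random. A predictor gains a point when its forecast is on the correct side of $L$, and loses one otherwise.

**Theorem 4.** *For each $s\ge2$ there are $\delta>0$, $\ell$ and $M_0$ with the following property. Let $M\ge M_0$ and $|L-N/2|<\delta N$. For suitable initial scores and initial attendances, with probability at least $1-\ell e^{-2\delta^2N}$, the attendance has period $\ell$ and satisfies $|x(t)-N/2|\ge\delta N$ every week. The predictor $x(t-\ell)$ always has the top score, and from week $\ell$ on it forecasts the attendance exactly.*

*Proof.* Let $w_t=1$ mean that $x(t)>L$, and propose a sequence $w$ as in case (ii) of Theorem 2. The copy and mirror rules of lag $d$ predict $w_{t-d}$ and $1+w_{t-d}$. As $d$ runs through the residues modulo $\ell$, the sequence $w_t+w_{t-d}$ runs through every solution of the recurrence except $w$. So the predictors realize all but two of the $n$ types. Give them the scores of Eq. (3).

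The law of an agent's $s$ types is within total variation distance $2s/n+s(\ell+s)/M$ of independent uniform draws. Hence
$$|b_t-b|\le4s/n+2s(\ell+s)/M.$$
By Eq. (5) we can choose $k$, and then $M_0\ge\ell$, so that $b_t\le b/2$.

Put $\delta=|b|/8$. The sequence $B_t$ has period $\ell$, so the one-sided form of Eq. (2) gives $B_t\le-2\delta N$ for all $t$ with the stated probability. When $w_t=1$ the agents who attend are the wrong ones, so $x(t)=(N-B_t)/2>L$. When $w_t=0$ they are the right ones, so $x(t)=(N+B_t)/2<L$. The proposed sequence is therefore reproduced. The copy rule of lag $\ell$ belongs to the always-right type. ∎

The attendance lies on each side of $N/2$ about half of the time, so its standard deviation is of order $N$ uniformly in $V$. Treating the crowds as independent [1] would give $\sigma/N\to0$ as $N$ and $V$ grow.

## 6. Summary

We have shown that, in the reduced strategy space, the crowd attracted by a winning strategy need not stop it from winning. Agents switching among the uncorrelated strategies can supply a larger wrong vote at every turn. The reduced and full spaces therefore differ in whether the market can become completely predictable. With a finite score horizon they can also differ in the order of magnitude of the volatility. Copy and mirror predictors support the same mechanism in the bar-attendance model.

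These results need not conflict with earlier simulations. Theorem 1 uses a fixed tie rule, Theorems 2 and 4 use prepared states, and the waiting time in Theorem 3 may be exponentially long. We leave open whether long streaks also arise with cumulative scores, a zero start and coin-toss ties.
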